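# Billiard-Tube Green Surrogates: The Robin–Helmholtz Problem on Every Polygon in $\widetilde O(k^{4/3})$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct Green surrogates for the interior Robin–Helmholtz problem on an arbitrary polygon, with no condition on its angles or convexity. At wavenumber $k$ the problem is reduced to a sparse positive definite system with about $k^{2/3}$ nonzero entries. Up to logarithmic factors, the field of a point source is then computed in $k^{4/3}$ arithmetic operations, a power less than the $k^2$ needed to sample it throughout the cavity. Alternatively, one factorization costing $k^2$ gives a surrogate of size $k^{4/3}$ that answers each new source in $k^{4/3}$ operations. The dependence on the tolerance, on the distance to resonance and on the distance from source to wall is polylogarithmic. A single acceptance test guarantees a continuous error bound for all sources. The proof transports plane waves along billiard orbits of length $k^{1/3}$, and rests on a bound for almost closed orbits that holds in every polygon. The results are operation counts; no numerical experiments are reported.

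## 1 Introduction

### 1.1 Motivation

A Green surrogate is a data structure, built once for a cavity, that returns the field of any point source cheaply. Yang [1] builds such surrogates for Robin walls and attaches a discrete acceptance test to each query. The high-precision surrogates there are for the disk at $k=1$. High frequencies are reached only by dense direct solves. The queries on polygons, and those with sources very near the wall, are rejected, and a continuous error bound is left open.

A surrogate would save the most at high frequency, but that is where compression is least understood. A planar boundary needs about $k$ unknowns, and the off-diagonal ranks used by fast direct solvers grow with $k$ [2, Remark 1.1]. In a closed cavity every ray is trapped, so a sum over finitely many reflections is not available either. We ask whether the quadratic cost per source can be beaten for every polygonal cavity.

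### 1.2 Fast Green solvers: from boundary unknowns to billiard tubes

Dense boundary elements and nested dissection [3] use about $k^3$ operations offline and $k^2$ per source. The fast multipole method [4] applies the boundary operator in about $k$ operations, so a Krylov method run to termination also costs about $k^2$. Butterfly solvers report lower costs on scattering problems [5], but the compressibility of the inverse is observed rather than proved. Other fast methods use special geometry: elongated scatterers [6], the exterior of convex and certain nonconvex polygons [7], or rational angles [8]. We know of no proved bound below $k^2$ that covers all polygonal cavities.

The paper makes three contributions.

1. **A subquadratic solver for every polygon.** Theorem 1 gives the costs in the last row of Table 1.
2. **Continuous acceptance.** One positive-definiteness test excludes resonance. It then guarantees the field error for all sources, including sources near walls and reentrant corners.
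3. **A sparse covering of the billiard flow.** About $k^{2/3}$ orbit segments cover phase space at the resolution of the waves, and only about $k^{2/3}$ pairs of them interact (Proposition 2). No Diophantine or ergodic assumption is used.

**Quantitative positioning.** Table 1 omits logarithms and uses classical matrix arithmetic.

| Method | Offline | Each further source | One solve | Scope |
|---|---|---|---|---|
| Dense or nested dissection [3] | $k^3$ | $k^2$ | $k^3$ | general |
| Multipole [4], Krylov run to termination | none | $k^2$ | $k^2$ | general |
| Butterfly [5] | $k^{3/2}$ | $k$ | $k^{3/2}$ | observed in scattering |
| **This work** | $k^2$ | $k^{4/3}$ | $k^{4/3}$ | proved for every polygon |

*Table 1: Operation counts at wavenumber $k$.*

The exponent has a simple origin. A beam of width $\rho$ stays collimated over a length $T=k\rho^2$. About $k\rho$ beams pass within $\rho$ of a vertex, and about $k/T$ beams of length $T$ should fill the rest of phase space. Both counts equal $k^{2/3}$ when $\rho=k^{-1/3}$. The difficulties are that a beam may retrace itself, that the resulting system must be sparse, and that errors must not be amplified over $k^{1/3}$ Robin reflections.

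### 1.3 Organization

§2 states the problem and the main theorem. §3 builds a least-squares discretization with about $k^{4/3}$ unknowns. §4 constructs the tubes, and §5 uses them to reduce the unknowns. §6 proves the theorem. §7 discusses earlier work and limitations, and §8 concludes. Appendix A proves the plane-wave expansions.

## 2 Problem statement

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon of diameter at most $1$, possibly with holes, and let $\mathcal V$ be its vertex set. The impedance $\alpha$ equals a constant $\alpha_e\ge0$ on each edge $e$. For $k\ge2$, the Green's function $G=G(\cdot,x_0)$ solves
$$(\Delta+k^2)G=-\delta_{x_0}\ \text{ in }\Omega,\qquad \mathcal BG:=(\partial_n+\alpha)G=0\ \text{ on }\partial\Omega .$$
Write $\Phi_y(x)=\frac i4H_0^{(1)}(k|x-y|)$. Let $\Sigma$ be the set of square roots of Robin eigenvalues, and put $\delta=\min(1,\operatorname{dist}(k,\Sigma))$. For a tolerance $0<\varepsilon<1$, let
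$$\Omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\varepsilon\},\qquad \Lambda=\Lambda_0+(k+\max_e\alpha_e)/\varepsilon .$$

The constants $C,c,\Lambda_0$ depend only on $\Omega$, and the algorithm may use finitely many of them. The notation $\widetilde O(X)$ means at most $X(\log\Lambda)^C$. Arithmetic operations, comparisons, elementary functions and values of $H_0^{(1)},H_1^{(1)}$ have unit cost.

**Theorem 1 (Green surrogates on every polygon).** *There is a deterministic algorithm with the following properties.*

1. ***Offline stage.*** *Given $(k,\alpha,\varepsilon)$, it assembles in $\widetilde O(k^{4/3})$ operations a positive definite matrix with $\widetilde O(k^{2/3})$ nonzero entries. In $\widetilde O(k^2)$ further operations it either rejects, or accepts and stores $\widetilde O(k^{4/3})$ numbers. It accepts whenever $\delta\ge\varepsilon$.*
2. ***Online stage.*** *If it accepts, then $k\notin\Sigma$. For each $x_0\in\Omega_\varepsilon$ it then produces, in $\widetilde O(k^{4/3})$ operations, a function $U$ with*
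$$\|U-G\|_{H^1(\Omega)}+\sup_{\Omega_\varepsilon}|U-G|\le\varepsilon .\tag{1}$$
*A value of $U$ is obtained to accuracy $\varepsilon$ in $\widetilde O(k^{2/3})$ operations.*
3. ***Single solve.*** *If $\delta\ge\varepsilon$, the same $U$ is computed from $(k,\alpha,\varepsilon,x_0)$ in $\widetilde O(k^{4/3})$ operations in total.*

By Weyl's law, the choice $\varepsilon=K^{-b}$ excludes a set of measure $O(K^{2-b})$ from the wavenumbers in $[K,2K]$. The exponents in Theorem 1 do not depend on $b$.

**Corollary 1 (multiplicities).** *For every polygon and fixed $\alpha\ge0$, each Robin eigenvalue $\lambda\ge4$ has multiplicity $O(\lambda^{1/3}\log^C\lambda)$.*

**Conventions.** Put
$$L=\lceil A\log\Lambda\rceil,\quad \eta=e^{-L},\quad \rho=\min(k^{-1/3},L^{-10}),\quad w=L^8\rho,\quad T=1/\rho .$$
The constant $A$ is chosen large at the end, and $\Lambda_0$ is then chosen large. We write $X\lesssim Y$ for $X\le\Lambda^CY$ with $C$ independent of $A$. This notation absorbs fixed powers of $k$, $\alpha_e$, $L$ and $1/\varepsilon$, but not of $1/\eta$. Note that $k\rho\le\rho^{-2}=\widetilde O(k^{2/3})$.

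A *solution* means a solution of $(\Delta+k^2)u=0$. A *wave sum* is a finite sum $v=\sum_l c_le^{ik\theta(\psi_l)\cdot x}$, where $\theta(\psi)=(\cos\psi,\sin\psi)$. We put $|v|_1=\sum|c_l|$. We use interior elliptic estimates in their scale-invariant form; on discs of radius at most $1$ their constants are $\lesssim1$.

With
$$\mathfrak a(u,v)=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)+\int_{\partial\Omega}\alpha u\bar v,$$
the spectral theorem gives
$$\delta\|u\|_{H^1}\le3k\,\|\mathfrak a(u,\cdot)\|_{(H^1)'} .\tag{2}$$

Finally, let $d(x)=\operatorname{dist}(x,\mathcal V)$. There is $c_0\in(0,\frac12]$ such that, for $x\in\overline\Omega$, the disc $B(x,c_0d(x))$ meets at most one edge. If it meets one, $\Omega$ coincides inside the disc with a half-plane. Put $c_1=c_0/2000$.

## 3 Method: local plane waves and a least-squares residual

### 3.1 Reflection and plane-wave expansions

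Let $\sigma_e$ be the reflection in the line of the edge $e$, and let $n$ be its outward normal. Define
$$\mathcal R_eu=(\partial_n+\alpha_e)u+\big((\partial_n+\alpha_e)u\big)\circ\sigma_e .$$
On $e$ this equals $2\mathcal Bu$. The operator $\mathcal R_e$ maps wave sums to wave sums.

**Lemma 1 (Robin reflection).** *Let $B$ be a disc of radius $r$ centred in the closed inner half-plane of $e$. Let $B^-$ and $B^+$ be its inner and outer parts.*

1. *For $u$ smooth on $B$ and $q\in\{2,\infty\}$,*
$$\|u\|_{L^q(B^+)}\le3\|u\|_{L^q(B^-)}+r\|\mathcal R_eu\|_{L^q(B^+)} .$$
2. *Let $g$ be an even solution on $B\cup\sigma_eB$. Let $u\in H^1(B^-)$ be a solution with $2\mathcal Bu=g$ on the line. Then $u$ extends to a solution on $B$ with $\mathcal R_eu=g$ on $B\cap\sigma_eB$.*

*Proof.* Use coordinates $(s,t)$ with $t$ along $n$. Integrating the first-order equation satisfied by $u(s,t)-u(s,-t)$ gives
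$$u(s,t)=u(s,-t)+\int_0^te^{-\alpha_e(t-t')}\big[\mathcal R_eu(s,t')-2\alpha_eu(s,-t')\big]\,dt' .\tag{3}$$
Young's inequality proves part 1.

In part 2, $u$ is smooth up to the line. The solution $f=2(\partial_t+\alpha_e)u-g$ vanishes there, so it extends oddly to $B$. Extend $u$ along normal chords by solving $2(\partial_t+\alpha_e)u=f+g$. Then $(\Delta+k^2)u$ is annihilated by $\partial_t+\alpha_e$ and vanishes on $B^-$, so it vanishes on $B$. Since $f$ is odd and $g$ is even, $\mathcal R_eu=g$. ∎

For $\eta^7\le r\le1$, put $m(r)=\lceil\max(4kr,10L)\rceil$. The *directions for radius $r$* are $\phi_\nu=2\pi\nu/(2m(r)+1)$, $0\le\nu\le2m(r)$.

**Lemma 2 (plane-wave expansion).**

1. *If $|y-z|\ge20r$, a wave sum $v$ in these directions satisfies $|v-\Phi_y|\le C\eta^3$ on $B(z,r)$. It is computed in $\widetilde O(1+kr)$ operations.*
2. *If $u$ is a solution on $B(z,40r)$ with $|u|\le1$, a wave sum $v$ in these directions, linear in $u$, satisfies $|v-u|\lesssim\eta^3$ on $B(z,r)$. If $kr\ge1$, the Fourier–Bessel coefficients of $u$ at $z$ of order at most $5kr$ are $\lesssim1$.*

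*In both cases $|v|_1\le e^{CL^2}$, and $|v|_1\lesssim1$ when $kr\ge3L$.*

The proof is in Appendix A.

### 3.2 Source subtraction and local models

Fix $x_0\in\Omega_\varepsilon$, and put $\ell=\min(d(x_0),w)$ and $\ell_0=c_0\ell/2$. If $B(x_0,2\ell_0)$ meets no edge, let $p=\Phi_{x_0}$. If it meets $e$, let $x_0^*=\sigma_ex_0$ and use a truncated line of images:
$$p=\Phi_{x_0}+\Phi_{x_0^*}-2\alpha_e\int_0^\ell e^{-\alpha_et}\,\Phi_{x_0^*+tn}\,dt .$$
Since $\partial_n\Phi_{x_0^*+tn}=-\partial_t\Phi_{x_0^*+tn}$, integration gives
$$\mathcal R_ep=2\alpha_ee^{-\alpha_e\ell}\big(\Phi_{x_0^*+\ell n}+\Phi_{x_0-\ell n}\big).$$
This is a solution on $B(x_0,\ell)$. Set $p_z=p$ if $|z-x_0|\le\ell_0$, and $p_z=0$ otherwise.

Call $(z,r)$ *admissible* if $z\in\overline\Omega$ and $\eta^7\le r\le c_1\min(d(z),w)$. For such a pair,
$$400r\le\max(\ell_0,|z-x_0|).\tag{4}$$
This is immediate if $\ell=w$. Otherwise it follows from $d(z)\le2\ell_0/c_0+|z-x_0|$.

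We need wave sums for two kinds of data on an admissible disc $B(z,r)$. The first is $\mathcal R_ep_z$, when $e$ meets the disc. The second is $p_{z'}-p_z$, when $|z'-z|\le r$. If the latter is nonzero, (4) shows that $x_0$ and all its images are at distance at least $40r$ from $z$.

Lemma 2 handles the point sources. For the line integral, cut $[0,\ell]$ into $O(L)$ intervals, the one starting at $t_0$ having length at most $|z-x_0^*-t_0n|/40$. Expand $\Phi_{x_0^*+t_0n}$ on $B(z,r)$ enlarged by that length, and integrate the translates of each plane wave exactly.

We denote the results by $[\mathcal R_ep_z]$ and $[p_{z'}-p_z]$. They have error $\lesssim\eta^3$ on $B(z,r)$, obey the coefficient bounds of Lemma 2, and cost $\widetilde O(\rho^{-2})$. Each consists of $O(L)$ families of at most $C(kw+L)$ equispaced directions. The same splitting, with $r=\eta^7$, evaluates the line integral at a point.

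We shall approximate two kinds of fields $u^*$.

- **Case G.** Here $u^*=G$ and $\delta\ge\eta$. Put $\tau=\eta^2/\delta$.
- **Case E.** Here $u^*$ is an $L^2$-normalized eigenfunction with wavenumber $k'$, where $|k'-k|=\delta<1$. Put $p=0$ and $\tau=\delta+\eta^2$.

**Lemma 3 (local models).** *For admissible $(z,r)$, the function $u^*-p_z$ continues analytically to $B(z,200r)$. There is a wave sum $v_{z,r}$, in the directions for radius $r$, such that*
$$|v_{z,r}-(u^*-p_z)|\lesssim\tau\quad\text{on }B(z,r),\tag{5}$$
$$r\,|\mathcal R_e(v_{z,r}+p_z)|\lesssim\tau\quad\text{on }B(z,r/2),\ \text{ if }\operatorname{dist}(z,e)\le r/8.\tag{6}$$
*Also $|v_{z,r}|_1\le e^{CL^2}$, and $|v_{z,r}|_1\lesssim1/\eta$ if $kr\ge3L$. At a vertex $o$ we have $\eta^2|u^*(o)|\lesssim\tau$. Within distance $3\eta^6$ of $o$, the field and these continuations differ from $u^*(o)$ by $\lesssim\tau$.*

*Proof.* On a Lipschitz domain, a function $u\in H^1$ satisfies [9]
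$$\|u\|_{H^{3/2}}\le C\big(\|u\|_{L^2}+\|\Delta u\|_{L^2}+\|\partial_nu\|_{L^2(\partial\Omega)}\big).$$
In the plane, $H^{3/2}$ embeds in the Hölder space $C^{1/2}$.

In Case G, $\mathfrak a(G-\Phi_{x_0},v)=-\int_{\partial\Omega}\mathcal B\Phi_{x_0}\bar v$. With (2), this gives $\|G-\Phi_{x_0}\|_{C^{1/2}}\lesssim1/\delta$. By (4), $B(z,200r)$ lies in $B(x_0,\frac32\ell_0)$ if $p_z=p$, and outside $B(x_0,\frac12\ell_0)$ otherwise. The images are at distance at least $\varepsilon$ from the inner half-plane. Hence $|G-p_z|\lesssim1/\delta$ on the part of the disc in $\Omega$.

Lemma 1, with $g=-\mathcal R_ep_z$, continues $G-p_z$ to the whole disc with the same bound. Lemma 2 gives (5), and interior gradient estimates give (6).

In Case E, $\|u^*\|_{C^{1/2}}\lesssim1$, and Lemma 1 applies at wavenumber $k'$ with $g=0$. The dilate $u^*(z+\frac k{k'}(x-z))$ is a solution on $B(z,100r)$. By interior estimates, its difference $f$ from $u^*$ satisfies $|f|+r|\nabla f|\lesssim\delta$ on $B(z,r)$. Apply Lemma 2 to the dilate.

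The statements at a vertex follow from the Hölder bounds and, for the continuations, from (3). ∎

### 3.3 Surrogate class and objective

Put $h=\eta^6$. To a centre $z_j\in\overline\Omega$ with $d(z_j)\ge h$, attach
$$r_j=\min(c_1d(z_j),\rho),\qquad s_j=r_j/L^2,\qquad s_j'=r_j/L^4,\qquad D_j=B(z_j,s_j).$$
Choose the centres from a graded quadtree with leaves of size comparable to $s_j'$, so that the discs $B(z_j,s_j')$ cover $\overline\Omega\cap\{d\ge h\}$. These are the *ordinary cells*. Add one *vertex cell* $D_o=B(o,s_o)$, with $s_o=2h$, for each $o\in\mathcal V$.

There are $\widetilde O(\rho^{-2})$ cells, and each meets $\widetilde O(1)$ others. We write $i\sim j$ if $D_i$ meets $D_j$. Normalized bump functions give a partition of unity $\chi_j$ on $\overline\Omega$, supported in the cells, with $s_j^l|\nabla^l\chi_j|\lesssim1$ for $l\le2$.

An ordinary cell carries the wave sum
$$u_j=\sum_\nu c_{j\nu}\,e^{ik\theta(\phi_\nu)\cdot(x-z_j)}$$
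in the directions for radius $r_j$. A vertex cell carries $u_o=c_oe^{ik\theta(0)\cdot(x-o)}$. There are $\widetilde O(\rho^{-4})$ coefficients in all. With $p_j=p_{z_j}$ and $p_o=0$, the surrogate is
$$U=\sum_j\chi_jU_j,\qquad U_j=p_j+u_j .$$

Define
$$\|f\|_j^2=\frac1{\pi s_j^2}\int_{\mathbb R^2}|f|^2e^{-|x-z_j|^2/s_j^2}\,dx,$$
and let $\|f\|_j'$ be the same norm with $s_j'$ in place of $s_j$. With $j$ running over ordinary cells and $\mu=e^{-L^3}$, the objective is
$$\mathcal J(c)=\sum_j\sum_{i\sim j}\big\|u_i-u_j+[p_i-p_j]\big\|_j^2+\sum_{D_j\cap e\ne\emptyset}s_j^2\big\|\mathcal R_eu_j+[\mathcal R_ep_j]\big\|_j^2+\eta^4\sum_o|c_o|^2+\mu|c|^2 .$$
The data are expanded on $B(z_j,r_j)$. Let $\mathcal J_0$ be the objective with $p=0$, and let $\mathcal Q(c)=\sum_j(\|u_j\|_j')^2$.

In a Gaussian norm of width $s$, two plane waves have an explicit inner product of modulus $e^{-k^2s^2|\theta-\theta'|^2/4}$. In $\mathcal Q$ and in the quadratic part of $\mathcal J$, we drop the terms with $ks|\theta-\theta'|>L^2$. This changes each form by at most $\frac12\mu|c|^2$. In particular $\mathcal J$ changes by at most a factor of two. The estimates of §3.4 are proved for the full forms and therefore hold for the truncated ones, which the algorithm uses.

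Two coefficients are *coupled* if they share a retained term. Each coefficient is coupled to $\widetilde O(1)$ others.

### 3.4 From residual to field error

**Proposition 1 (residual-to-field bound).** *For every $c$ we have $\delta^2\mathcal Q(c)\lesssim\mathcal J_0(c)$. If $\delta>0$, then also*
$$\|U-G\|_{H^1(\Omega)}+\sup_{\Omega_\varepsilon}|U-G|\lesssim\delta^{-1}\big(\mathcal J(c)^{1/2}+\eta^3\big).$$

*Proof.* Put $\zeta=\mathcal J(c)^{1/2}+\eta^3$. For $j$ ordinary and $i\sim j$, interior estimates give
$$|U_i-U_j|+s_j|\nabla(U_i-U_j)|\lesssim\zeta\quad\text{on }D_j .$$
They also give $s_j|\mathcal R_eU_j|\lesssim\zeta$ on $D_j$ if $D_j$ meets $e$. Hence $s_j|\mathcal BU_j|\lesssim\zeta$ on $D_j\cap\partial\Omega$. This last bound holds for vertex cells too, because $h|c_o|\le\zeta$.

Each $U_j-G$ is an $H^1$ solution in $D_j\cap\Omega$ with Robin data $\mathcal BU_j$. Test it against $\chi_jv$ and use $\sum_j\nabla\chi_j=0$. This gives
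$$\mathfrak a(U-G,v)=\sum_j\int_{\partial\Omega}\chi_j\,\mathcal BU_j\,\bar v+\sum_{i,j}\int_\Omega\chi_i\nabla\chi_j\cdot\big[(U_j-U_i)\nabla\bar v-\bar v\,\nabla(U_j-U_i)\big].$$

For a disc $D$ of radius $s\le1$ centred in $\overline\Omega$,
$$s^{-1}\|v\|_{L^2(D\cap\Omega)}+s^{-1}\|v\|_{L^1(D\cap\partial\Omega)}\le C\log(2/s)\,\|v\|_{H^1}.\tag{7}$$
To see this, extend $v$ to the plane. Its means on successive dyadic discs differ by at most $C\|v\|_{H^1}$, and the scaled Poincaré and trace inequalities give (7).

All our discs have $\log(2/s)\le CL$. Thus $|\mathfrak a(U-G,v)|\lesssim\zeta\|v\|_{H^1}$, and (2) gives the $H^1$ bound.

On $\Omega_{\varepsilon/2}$ we have $1/s_j\lesssim1$, so
$$|(\Delta+k^2)(U-G)|=\Big|\sum_{i,j}\chi_i\,(2\nabla\chi_j\cdot\nabla+\Delta\chi_j)(U_j-U_i)\Big|\lesssim\zeta .$$
Interior estimates now give the pointwise bound.

With $p=0$ and $G$ replaced by $0$, the same argument gives $\delta\|U\|_{H^1}\lesssim\zeta_0:=\mathcal J_0(c)^{1/2}$. It also gives $|u_j-U|\lesssim\zeta_0$ on $D_j\cap\Omega$. By (7) and part 1 of Lemma 1,
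$$\delta\,s_j^{-1}\|u_j\|_{L^2(D_j)}\lesssim\zeta_0 .$$
Outside $D_j$ the narrow Gaussian has mass $e^{-L^4}$, while $|u_j|^2\lesssim|c|^2\le e^{L^3}\zeta_0^2$. Summing over $j$ bounds $\mathcal Q$. ∎

Say that $c$ *represents* $u^*$ if $|c|\le e^{CL^2}$, $c_o=u^*(o)$ at each vertex, and $|u_j-v_{z_j,r_j}|\lesssim\tau$ on each $B(z_j,r_j)$.

**Lemma 4 (consistency).** *If $c$ represents $u^*$, then $\mathcal J(c)\lesssim\tau^2$. In Case E, also $1\lesssim\mathcal Q(c)+\tau^2$.*

*Proof.* By analyticity, the continuations of $u^*-p_i$ and $u^*-p_j$ for neighbouring cells differ by exactly $p_j-p_i$. So Lemma 3 bounds every mismatch and every weighted Robin term by $\lesssim\tau$ on $B(z_j,r_j/2)$. Outside that disc the Gaussian has mass $e^{-L^4/4}$, and all wave sums are at most $e^{CL^2}$. The last two terms of $\mathcal J$ are also $\lesssim\tau^2$.

In Case E, cover $\Omega$ by the discs $B(z_j,s_j')$ and the vertex cells. Then use $\|u^*\|_{L^2}=1$, $|u_j-u^*|\lesssim\tau$ and $\sup|u^*|\lesssim1$. ∎

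## 4 Billiard tubes

If $k<L^{30}$, there are only $\widetilde O(1)$ coefficients and no reduction is needed. In §§4–5 we assume $k\ge L^{30}$, so that $k=\rho^{-3}$.

Glue two copies of $\overline\Omega$ along their boundaries. The result $X$ is an oriented flat surface with cone points at $\mathcal V$, and its geodesics project to billiard orbits. Lift $d$ to $X$. The disc of radius $c_0d(z)$ about $z\in X$ is flat and embedded. A geodesic segment along which $d\ge w/4$ therefore has an immersed flat neighbourhood of radius $c_0w/4$.

Two unit tangent vectors are *$\lambda$-close* if their base points are within $\lambda\rho$ and their directions, compared by parallel transport, are within $\lambda\rho^2$. We use this only for $\lambda\le CL^7$, so that $\lambda\rho\ll c_0w$. Unfolding gives the following fact.

**(F)** Two geodesics that start $\lambda$-close remain $3\lambda$-close for a time up to $2T$, as long as one of them keeps $d\ge w$.

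### 4.1 Almost closed orbits

A *loop at $z$* is a geodesic from $z$ to $z$ with three properties:

- its length lies in $(0,3T]$;
- $d\ge w/4$ along it;
- its initial and final directions differ by at most $2\rho^2$.

A loop is *clear* if $d\ge w/2$ along it. Every loop has length at least $c_0w/4$.

**Lemma 5 (loop count).** *For every $z$,*
$$\sum_{\omega\text{ clear loop at }z}\frac1{|\omega|}\le\frac{CL^2}{\rho}.$$

*Proof.* The group $\pi_1(X\setminus\mathcal V,z)$ is free. Hence each nontrivial element lies in a unique maximal cyclic subgroup, and commuting nontrivial elements lie in the same one.

Unfold with $z$ at the origin. This gives a homomorphism $\omega\mapsto g_\omega$ into the orientation-preserving motions of the plane. For a loop, $g_\omega(0)$ is its unfolded endpoint, and $g_\omega$ rotates by at most $2\rho^2$. In particular every loop is nontrivial in $\pi_1$. For each maximal cyclic subgroup $Z$ containing a loop, let $P_Z$ be the least length of a loop in $Z$.

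*Step 1: at most $CP/\rho$ subgroups have $P_Z\in[P,2P]$, for $c_0w/4\le P\le3T$.* Let $\omega_1,\omega_2$ be loops with lengths in $[P,2P]$ and initial directions within $\rho/P$. We show that they commute.

Parametrize the paths $\omega_1\omega_2$ and $\omega_2\omega_1$ by arclength. They unfold to broken lines $\xi_1,\xi_2$ of equal length at most $4P$. The directions of these lines differ by at most $\rho/P+4\rho^2$. Hence $|\xi_1(t)-\xi_2(t)|\le C\rho$ for all $t$.

Along the first path, the flat embedded discs have radius at least $c_0w/4\gg\rho$. So the segments $[\xi_1(t),\xi_2(t)]$ lift to a homotopy in $X\setminus\mathcal V$ from the first path to the second. The last segment lifts to a geodesic from $z$ to $z$ of length at most $C\rho$, which must be constant. Thus $\omega_1\omega_2=\omega_2\omega_1$ in $\pi_1$.

The shortest loops of distinct subgroups in this range therefore have directions more than $\rho/P$ apart. This proves the claim.

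*Step 2: the clear loops in $Z$ contribute at most $CL/P_Z$.* Their motions $g_\omega$ are powers of one motion. So they are all parallel translations, or all rotations about one centre. The points $g_\omega(0)$ therefore lie on a line through $0$, or on a circular arc through $0$ that turns by at most $2\rho^2$ on each side.

Take two such points on the same side of $0$, with $\omega_1$ shorter than $\omega_2$. The segment joining them lies within $C\rho$ of $[0,g_{\omega_2}(0)]$. It therefore projects to a loop in the class $\omega_1^{-1}\omega_2\in Z$, and has length at least $P_Z$. So the $i$-th point on either side is at distance at least $iP_Z/2$ from $0$. The harmonic sum gives the claim.

Combining the steps, each dyadic range of $P_Z$ contributes at most $CL/\rho$. There are at most $CL$ ranges. ∎

### 4.2 The covering

Identify the coefficient $c_{j\nu}$ with the *node* $(z_j,\phi_\nu)$, a unit tangent vector on the first sheet of $X$. For $\lambda=1,2$, let $\mathcal Z_\lambda$ be the set of unit tangent vectors $(z,\theta)$ satisfying one of two conditions:

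- $d(z)\le\lambda w$;
- $\operatorname{dist}(z,e)\le\lambda\rho$ and $|\theta\cdot n_e|\le\lambda w$ for some edge $e$.

These are the vectors that are near a vertex or graze an edge. The nodes in $\mathcal Z_2$ and the vertex coefficients are called *free*. There are $\widetilde O(\rho^{-2})$ of them.

The other nodes are assigned greedily. Take any unassigned node that is not free, and let $\gamma_b$ be the geodesic through it at time $0$. Let $T_b\le T$ be maximal such that $\gamma_b$ avoids $\mathcal Z_1$ on $(-T_b,T_b)$. Then $T_b\ge\rho$. We call $\gamma_b|_{[-T_b,T_b]}$ a *tube*, and the chosen node its *gate*. Assign to $b$ every unassigned, non-free node that is $1$-close to a point of the tube. Repeat until no such node remains.

Two tubes *touch* if a node assigned to one is coupled to a node assigned to the other.

**Proposition 2 (sparse covering).**

1. *For $1\le\lambda\le CL^7$, at most $C\lambda^3L$ tubes pass $\lambda$-close to a given vector.*
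2. *For a measurable set $F\subset X$ with $\rho$-neighbourhood $F_\rho$, the tubes spend a total time at most $CL^3\rho^{-3}|F_\rho|$ in $F$.*
3. *There are $\widetilde O(\rho^{-2})$ tubes and $\widetilde O(\rho^{-2})$ touching pairs. The construction costs $\widetilde O(\rho^{-4})$.*

*Proof.* **(1)** Let tube $b$ pass the given vector at time $t_b$. Sort the tubes by three data:

- the dyadic number $P$ with $P\le T_b<2P$;
- the time $t_b$, to within $P$;
- the vector $\gamma_b(t_b)$, to within $\frac13$-closeness.

There are at most $C\lambda^3L$ classes. Suppose $b$ and a later tube $b'$ share a class. Follow both for time $-t_{b'}$. By (F), the gate of $b'$ is $1$-close to $\gamma_b(t_b-t_{b'})$, and $|t_b-t_{b'}|\le T_b$. That gate would already have been assigned, which is a contradiction.

**(2)** Unfolding along $\gamma_b$ maps the box
$$|t|\le T_b,\qquad|y|\le\rho,\qquad|\vartheta|\le\rho^2$$
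of positions $(t,y)$ and directions $\vartheta$ into the unit tangent bundle. This map locally preserves volume.

Suppose a vector $\xi$ has several preimages. Join the one with least $t$ to each of the others. The segments project to distinct clear loops $\omega$ at the base point of $\xi$. Each has initial direction within $7\rho/|\omega|$ of $\xi$. Let $\mathsf n(\xi)$ be the number of all clear loops with that property.

By part 1, the total number of preimages of $\xi$ in all boxes is at most $CL(1+\mathsf n(\xi))$. By Lemma 5, the integral of $\mathsf n$ over the directions at any base point is at most $CL^2$. Integrating over the vectors based in $F_\rho$ gives
$$4\rho^3\sum_b\big|\{t:\gamma_b(t)\in F\}\big|\le CL^3|F_\rho| .$$

**(3)** By part 2, the total length of the tubes is at most $CL^3\rho^{-3}$. So at most $CL^3\rho^{-2}$ tubes have $T_b=T$. Every other tube has an endpoint in $\mathcal Z_1\cap\{d\ge w\}$. This set is covered by $\widetilde O(\rho^{-2})$ sets of mutually $1$-close vectors, and part 1 counts those tubes.

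Coupled non-free nodes are $L^7$-close, possibly after the sheets are exchanged for one of them. The exchange is an isometry, and it accounts for the reflected waves in $\mathcal R_eu_j$. If two tubes touch, follow both until one ends. By (F), that endpoint, or its exchanged image, is $CL^7$-close to the other tube. By part 1, each endpoint accounts for $\widetilde O(1)$ pairs.

Finally, we walk along the tubes in $\widetilde O(\rho^{-4})$ steps of length $\rho$. Each step examines $\widetilde O(1)$ nodes and meets at most $C$ reflections. Indeed, a sufficiently short piece of orbit can meet only two adjacent edges, and unfolding their wedge bounds the number of reflections. ∎

The last observation also shows that a tube has at most $CT$ reflections.

## 5 Transport along tubes

### 5.1 Directional filters

For a function $a$ on the circle, let $a(D)$ multiply the plane wave of direction $\psi$ by $a(\psi)$. Put
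$$\bar\rho=L^3\rho,\qquad\varsigma=\rho^2/L,\qquad S=\{\psi\in\mathbb C:|\operatorname{Im}\psi|\le\varsigma\}.$$

**Lemma 6 (locality).** *Let $a$ be $2\pi$-periodic and holomorphic, with $|a|\le1$ on $S$. Then every wave sum $v$ satisfies*
$$|a(D)v(z)|\lesssim\sup_{B(z,\bar\rho/2)}|v|+e^{-L^2/16}|v|_1 .$$

*Proof.* We have $a(D)v(z)=\sum_n\hat a_nv_n$, where
$$v_n=\sum_lc_le^{in\psi_l}e^{ik\theta(\psi_l)\cdot z},\qquad|\hat a_n|\le e^{-\varsigma|n|}.$$
By the Jacobi–Anger expansion, the $v_n$ are the Fourier–Bessel coefficients of $v$ at $z$, up to unimodular factors and the sign of $n$. Lemma 2, with $40r=\bar\rho/2$, bounds those with $|n|\le k\bar\rho/16$. For the rest, use $|v_n|\le|v|_1$ and $k\bar\rho\varsigma=L^2$. ∎

Let $m=m(\rho)$, and let $\phi_\nu$ be the directions for radius $\rho$. Define
$$a_\nu(\psi)=e^{(\cos(\psi-\phi_\nu)-1)/\varsigma^2}\ \frac1{2m+1}\sum_{|n|\le m}e^{in(\psi-\phi_\nu)} .$$
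If $\psi\in S$ and $\operatorname{Re}\psi$ is at angular distance $x$ from $\phi_\nu$, then
$$|a_\nu(\psi)|\le Ce^{-x^2/(5\varsigma^2)} .\tag{8}$$
These filters recover local coefficients. For every wave sum $v$ and $|x'|\le\rho$,
$$\Big|v(z+x')-\sum_\nu a_\nu(D)v(z)\,e^{ik\theta(\phi_\nu)\cdot x'}\Big|\le e^{-L^2}|v|_1 .\tag{9}$$

To prove (9), take $z=0$ and a single wave of direction $\psi$. The sum is then the trigonometric interpolant, evaluated at $\psi$, of
$$\phi\mapsto e^{(\cos(\psi-\phi)-1)/\varsigma^2}\,e^{ik\theta(\phi)\cdot x'} .$$
On the strip of half-width $t=L^2\rho^2$, this function is at most $e^{5L^2/2}$. Since $mt\ge4L^2$, the interpolation error is at most $Ct^{-1}e^{-3L^2/2}$.

The Robin reflection coefficient has poles near grazing directions, and we remove them. For an edge $e$, write $\xi=k\theta(\psi)\cdot n$ and set
$$\omega_e=e^{-(\xi^2+\alpha_e^2)/(k\varsigma)^2},\qquad\kappa_e=\frac{1-\omega_e}{i\xi+\alpha_e},\qquad R_e=(i\xi-\alpha_e)\kappa_e .$$
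These functions of $\psi$ are entire, and $|R_e|\le1$ for real $\psi$. On $S$ we have $|\operatorname{Im}\xi|\le2k\varsigma$, and $k\varsigma\ge1$. Rescaling $\xi$ and $\alpha_e$ by $k\varsigma$ gives, uniformly in $\alpha_e\ge0$,
$$|\kappa_e|+|R_e|\le C\ \text{ on }S,\qquad|R_e|\le1+C\varsigma/w\ \text{ on }S\cap\{|\operatorname{Re}\xi|\ge kw/2\}.\tag{10}$$
Since $\mathcal R_ev=(\partial_n+\alpha_e)v-(\partial_n-\alpha_e)(v\circ\sigma_e)$, every wave sum satisfies the exact identity
$$v=R_e(D)(v\circ\sigma_e)+\kappa_e(D)\mathcal R_ev+\omega_e(D)v .\tag{11}$$

### 5.2 The reduced surrogate

Project each tube to a billiard orbit. Its *stations* are the points with time in $\rho\mathbb Z$, together with the reflection points. We carry a wave sum $Y$ from the gate towards both ends by three rules.

- **At the gate,** $Y$ is an unknown wave sum in the directions for radius $\bar\rho$.
- **On moving** from $z$ to the next station $z'$, replace $Y$ by $Y-[p_{z'}-p_z]$.
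- **On reflecting** in $e$ at $z$, replace $Y$ by $R_e(D)(Y\circ\sigma_e)-\kappa_e(D)[\mathcal R_ep_z]$.

The data are expanded on the admissible disc $B(z,\bar\rho)$. At every stage, including the gate, we discard the waves whose direction differs from the current orbit direction by more than $L^3\rho^2$. Each tube therefore has $\widetilde O(1)$ unknowns.

Suppose the node $(z_j,\phi_\nu)$ is assigned to $b$ and is $1$-close to $\gamma_b(t)$. Carry $Y$ to the projection of $\gamma_b(t)$. If an edge separates the node from $\gamma_b(t)$ on $X$, apply the reflection rule once more there. Then move to $z_j$ and set
$$c_{j\nu}=a_\nu(D)Y(z_j).\tag{12}$$
Every reflection used has $|\theta\cdot n|\ge w$ for the orbit direction $\theta$. This holds because tubes avoid $\mathcal Z_1$ and assigned nodes lie outside $\mathcal Z_2$.

Let $y$ collect the gate unknowns and the free coefficients. We have defined an affine map
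$$c=Ey+c^0 .$$
The vector $y$ has $\widetilde O(\rho^{-2})$ entries. The matrix $E$ has $\widetilde O(1)$ entries in each row and does not depend on the source. The vector $c^0$ vanishes when $p=0$.

**Proposition 3 (transport).** *In Cases G and E there is $y$, with $|y|\le e^{CL^2}$, such that $Ey+c^0$ represents $u^*$. In Case E, $y$ is linear in $u^*$ on each eigenspace.*

*Proof.* Write $v_z=v_{z,\bar\rho}$. Define target coefficients as follows:

- at a vertex, $u^*(o)$;
- in a cell with $d(z_j)\le2w$, those of $v_{z_j,r_j}$;
- in any other cell, $a_\nu(D)v_{z_j}(z_j)$.

By (5) and (9), these coefficients represent $u^*$. Give the free coefficients their target values. At a gate based at $z$, start with $Y=v_z$. It remains to show that (12) differs from its target by $\lesssim\tau$.

*Discarded waves.* Reflection preserves the angle between a wave and the orbit, and $|R_e|\le1$ on the real circle. By (8), a discarded wave would enter (12) with a factor at most $Ce^{-cL^4}$. All wave sums involved have coefficient norm $\lesssim1/\eta$. We may therefore argue as if nothing were discarded.

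*Local defects.* The difference $v_z-Y$ vanishes at the gate. A move adds to it the term
$$f=v_{z'}-v_z+[p_{z'}-p_z].$$
By (11), a reflection replaces the difference by
$$R_e(D)\big((v_z-Y)\circ\sigma_e\big)+\kappa_e(D)f+\omega_e(D)v_z,\qquad f=\mathcal R_ev_z+[\mathcal R_ep_z].$$
In both cases $|f|\lesssim\tau$ on $B(z,\bar\rho/2)$, by (5) and (6). The final error is a sum of at most $CT/\rho$ contributions, one from each step. It suffices to bound each of them by $\lesssim\tau$.

*Propagation of one defect.* Unfold the orbit back from $z_j$. The station of a given step becomes a point $z^*$, and its defect becomes a wave sum $f^*$ with $|f^*|\lesssim\tau$ on $B(z^*,\bar\rho/2)$. The point $z^*$ is within $2T$ of $z_j$. It is also within $C\rho$ of the line through $z_j$ in direction $\phi_\nu$.

The contribution of this defect is $a(D)f^*(z^*)$, where
$$a(\psi)=a_\nu(\psi)\,\Pi(\psi)\,e^{ik\theta(\psi)\cdot(z_j-z^*)} .$$
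Here $\Pi$ is a product of at most $CT$ factors $R_e$ and at most one factor $\kappa_e$, each taken with its unfolded normal.

Let $\psi\in S$, and let $x$ be the angular distance from $\operatorname{Re}\psi$ to $\phi_\nu$. Since $k\varsigma T=1/(L^2\varsigma)$, the exponential factor has modulus at most
$$e^{Ck\varsigma(\rho+Tx)}\le Ce^{x/\varsigma}.$$
With (8), this gives $|a|\le C|\Pi|\,e^{-x^2/(10\varsigma^2)}$. There are two ranges.

- If $x\le w/4$, the second bound in (10) applies to every factor $R_e$. Then $|\Pi|\le C(1+C\varsigma/w)^{CT}\le C$.
- If $x>w/4$, then $|\Pi|\le e^{CT}$, while $x^2/\varsigma^2\ge T^2$.

Thus $|a|\le C$ on $S$, and Lemma 6 bounds the contribution by $\lesssim\tau$.

Finally, the term $\omega_e(D)v_z$ enters with the symbol $a_\nu\Pi\omega_e$, evaluated at real directions. This symbol is at most $Ce^{-cT^2}$: the factor $\omega_e$ is that small for $x\le w/4$, and $a_\nu$ is that small for $x>w/4$. Since $T\ge L^{10}$, this contribution is also $\lesssim\tau$.

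In Case E all the choices made are linear in $u^*$. ∎

## 6 Acceptance and operation count

If $k<L^{30}$, take $E=I$ and $c^0=0$. Proposition 3 then holds directly by Lemma 3. Define Hermitian matrices $N$ and $Q$ by
$$y^*Ny=\mathcal J_0(Ey)+\mu|y|^2,\qquad y^*Qy=\mathcal Q(Ey).$$
By Proposition 1, there is $K=\Lambda^C$ with $\delta^2Q\le K^2N$.

**Algorithm 1: surrogate construction and queries**

1. **Assemble.** Build the cells, the tubes, $E$, $N$ and $Q$.
2. **Accept or reject.** Accept if $N-(\varepsilon/2K)^2Q$ is positive definite. In that case, factorize $N$.
3. **Answer a source.** Compute $c^0$, minimize $\mathcal J(Ey+c^0)+\mu|y|^2$ over $y$, and return $U$.

*Proof of Theorem 1.* **Acceptance.** If $\delta\ge\varepsilon$, the tested matrix is at least $\frac34N$, so the algorithm accepts.

Conversely, suppose it accepts and $\delta<1$. Apply Proposition 3 and Lemma 4 in Case E. They give $y$ with $y^*Ny\lesssim\tau^2$ and
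$$1\lesssim y^*Qy+\tau^2\le(2K/\varepsilon)^2\,y^*Ny+\tau^2\lesssim(\delta+\eta^2)^2 .$$
For $A$ large, this forces $1\lesssim\delta$ and $\delta\ge\eta$. Both conclusions also hold if $\delta=1$. In particular $k\notin\Sigma$.

**Accuracy.** After acceptance, Case G applies with $\tau\lesssim\eta^2$. By Proposition 3 and Lemma 4, the minimum in step 3 is $\lesssim\eta^4$. Proposition 1 then bounds the left side of (1) by $\Lambda^C\eta^2$, with $C$ independent of $A$. For $A$ large, this is at most $\varepsilon$.

**Offline cost.** The tubes cost $\widetilde O(\rho^{-4})$. So does $E$, since $\widetilde O(1)$ waves are carried through each station. The forms $\mathcal J_0$ and $\mathcal Q$ have $\widetilde O(\rho^{-4})$ explicit entries, and each contributes to $\widetilde O(1)$ entries of $N$ or $Q$.

A nonzero entry of $N$ or $Q$ joins two touching tubes, or a tube to itself, or involves a free coefficient. By Proposition 2 there are $\widetilde O(\rho^{-2})$ such entries. Two dense Cholesky factorizations carry out step 2 in $\widetilde O(\rho^{-6})=\widetilde O(k^2)$ operations. The factor of $N$, together with $E$ and the matrix of $\mathcal J_0$, occupies $\widetilde O(\rho^{-4})$ numbers.

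**Online cost.** Source data arise only at stations and nodes in $B(x_0,w)$. There are $\widetilde O(\rho^{-2})$ such nodes. Part 2 of Proposition 2, applied over $B(x_0,2w)$, gives the same bound for the stations.

At each of them, the expansions cost $\widetilde O(\rho^{-2})$ and $\widetilde O(1)$ waves are retained. Each retained wave is carried to at most $\widetilde O(T/\rho)$ stations and nodes. Hence $c^0$ costs $\widetilde O(\rho^{-4})$.

The data in $\mathcal J$ occur in $\widetilde O(1)$ cells. Their inner products with the unknown waves therefore also cost $\widetilde O(\rho^{-4})$. Forming the right-hand side of the normal equations, performing two triangular solves and computing $Ey+c^0$ have the same cost. A value of $U$ involves $\widetilde O(1)$ wave sums of length $\widetilde O(\rho^{-2})$.

**Single solve.** If $\delta\ge\varepsilon$, omit step 2 and solve the normal equations by conjugate gradients. For a positive definite matrix of order $n$, this method terminates in at most $n$ steps [10]. Here the order and the cost of a step are both $\widetilde O(\rho^{-2})$. The total is $\widetilde O(\rho^{-4})=\widetilde O(k^{4/3})$. ∎

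*Proof of Corollary 1.* Take $k=\sqrt\lambda$ and $\varepsilon=\frac12$, so that $\delta=0$ and $\tau=\eta^2$. Proposition 3 gives a linear map $u^*\mapsto y$ on the eigenspace. By Lemma 4, $\mathcal Q(Ey)>0$ for every normalized $u^*$. The map is therefore injective, and its target has dimension $\widetilde O(k^{2/3})$. ∎

## 7 Discussion

### 7.1 Relation to existing work

The discretization of §3 combines known ingredients: partition-of-unity methods [11], Trefftz least squares [12], Rokhlin's plane-wave form of Graf's theorem [4], and the classical line of images for a Robin wall. Expanding fields in beams that follow rays is the idea of Gaussian beam summation [13]. Reducing a cavity problem to a section of its flow is the idea of Bogomolny's transfer operator [14]. Those two methods are asymptotic. Here the beams only select a subspace for a least-squares problem, so corner diffraction is included to any prescribed accuracy.

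Lemma 5 is a quantitative relative of the fact that a polygonal orbit staying away from the vertices is periodic [15]. That fact was applied to eigenfunctions in [16]. The commutation step is in the spirit of the Zassenhaus–Margulis lemma, and the greedy selection is a covering argument of Besicovitch type. We need no polynomial bound on the number of singular orbits, for which Katok's general estimate is subexponential [17].

### 7.2 Scope of the operation count and limitations

Theorem 1 counts operations in exact arithmetic. The condition number of $N$ is at most $e^{CL^3}$, so the factorization of $N$ and the triangular solves need only polylogarithmically many digits. Part 3 uses finite termination of conjugate gradients, and we do not claim it in finite precision. With fast matrix multiplication and block elimination [18], the entire offline stage, including acceptance, costs $\widetilde O(k^{1.59})$.

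The logarithmic exponents are large and have not been optimized. The constants, including the one in the acceptance threshold, have not been evaluated. Absorbing impedances, curved walls and three dimensions are not treated. No lower bound matching $4/3$ is proved.

## 8 Conclusion

The Robin Green's function of every polygon can be stored, and applied to a source, at cost $k^{4/3}$ up to logarithms. A continuous error bound holds at every wavenumber outside a polynomially small neighbourhood of the resonances. The saving comes from the billiard flow: about $k^{2/3}$ weakly overlapping tubes carry the whole field away from the vertices. A finite-precision form of the single solve, and the corresponding result for polyhedra, are natural next questions.

## Appendix A: Proof of Lemma 2

We use the classical formulas in [19, §§10.9, 10.12, 10.14, 10.23]. The contour integral
$$H_n^{(1)}(t)=\frac1{\pi i}\int_{-\infty}^{\infty+\pi i}e^{t\sinh s-ns}\,ds$$
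gives, for $t>0$,
$$|H_n^{(1)}(t)|\le1+\frac2\pi\int_0^\infty e^{|n|s-t\sinh s}\,ds\le\mathcal H_n:=\Big(1+\frac2t\Big)\max\Big(1,\frac{4|n|}t\Big)^{|n|}.$$
For the last step, maximize $|n|s-\frac t2\sinh s$ and use $\sinh s\ge s$ in the remaining factor. The bound $\mathcal H_n$ is nondecreasing in $|n|$. We also have $|J_n(s)|\le(es/(2|n|))^{|n|}$.

Take $z=0$, and put $t=k|y|$, $m=m(r)$ and $M=2m+1$. Graf's theorem reads
$$\Phi_y(x)=\frac i4\sum_nH_n^{(1)}(t)\,J_n(k|x|)\,e^{in(\arg x-\arg y)} .$$
Give the wave of direction $\phi_\nu$ the coefficient
$$c_\nu=\frac i{4M}\sum_{|n|\le m}i^{-n}H_n^{(1)}(t)\,e^{in(\phi_\nu-\arg y)} .$$
The three-term recurrence and one FFT compute these coefficients. By the Jacobi–Anger expansion, the wave sum reproduces Graf's terms with $|n|\le m$. Each higher order $l$ receives exactly one alias, with coefficient at most $\mathcal H_m\le\mathcal H_l$.

For $|l|>m\ge4kr$, $t\ge20kr$ and $|x|\le r$,
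$$\mathcal H_l\,|J_l(k|x|)|\le\Big(1+\frac2t\Big)\max\Big(\frac{ekr}{2|l|},\frac{2ekr}t\Big)^{|l|}\le C\eta^{-7}e^{-|l|}.$$
Since $m\ge10L$, the total error is at most $C\eta^3$.

Moreover $|v|_1\le M\mathcal H_m$. If $kr\ge3L$, then $4m\le t$ and $\mathcal H_m\le2$. Otherwise $m\le13L$ and $\mathcal H_m\le e^{CL^2}$. This proves part 1.

For part 2, take a cutoff $\chi$ equal to $1$ on $B(0,20r)$ and supported in $B(0,30r)$. Then
$$\chi u=\int\Phi_y\,F(y)\,dy,\qquad F=-2\nabla\chi\cdot\nabla u-u\Delta\chi .$$
The function $F$ is supported in $|y|\ge20r$, and Caccioppoli's inequality gives $\|F\|_{L^1}\le C(1+kr)$. Integrate part 1 against $F$. The same representation bounds the $n$-th Fourier–Bessel coefficient of $u$ by $\|F\|_{L^1}\sup_{t\ge20kr}\mathcal H_n$. This is at most $Ck$ when $kr\ge1$ and $|n|\le5kr$. ∎
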